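\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hall}{\mathsf{hall}}
\newcommand{\Uni}{\mathsf{Uni}}

\title{The Price of Novelty:\\ A Characterization of Non-Hallucinating Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that repeats its truthful training data never hallucinates, so the difficulty lies in producing something new. Wu, Grama and Szpankowski showed that this is possible when the facts belong to a concept class of finite VC-dimension. They observed that the condition is not necessary, and asked for a characterization of individual classes, with generalization measured by out-of-sample mass or by Shannon entropy. We give one for both measures. For out-of-sample mass, we introduce a combinatorial \emph{sealing function} $d(n)$ and prove that, for every class, the optimal hallucination rate from $n$ samples is $d(n)/n$, up to universal constant factors in the rate and the sample size and an additive $O(\log n/n)$. The optimal rate thus tends to zero exactly when $d$ is sublinear. It is attained by a learner whose hallucination bound holds with certainty, for every set of facts consistent with the data. The characterization covers natural classes whose VC-dimension and closure dimension are both infinite, with optimal rates such as $\tilde\Theta(n^{-1/k})$ and $\Theta(1/\log n)$. For Shannon entropy, we show that a related dimension characterizes learnability from polynomially many samples.
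\end{abstract}

\section{Introduction}

Generative models are expected to make statements that are true and that do not appear in their training data. These demands conflict. If facts are arbitrary, then a calibrated model hallucinates at about the rate at which the data source produces unseen statements \citep{kv}. If facts have structure, some unseen statements can be inferred from the seen ones. A basic task for a theory of hallucination is to say which kinds of structure make this possible, and how much data they require.

We study this question in the framework of \citet{wgs}. Let $\X$ be a countable instance space and let $\cC\subset 2^{\X}$ be a known \emph{concept class}. An unknown $\T\in\cC$ is the set of \emph{facts}. The \emph{hallucination rate} of a model $p\in\Delta(\X)$ is
\[
\hall(p,\T)=p[\X\setminus\T].
\]
The training sample $x^n$ is drawn i.i.d.\ from an unknown \emph{demonstrator} $q$ that is \emph{faithful} for $\T$, meaning $q[\T]=1$. We write $S=\{x_1,\dots,x_n\}$. Generalization is quantified by an \emph{information measure} $I$, which will be either the \emph{out-of-sample mass} $I(p)=p[\X\setminus S]$ or the \emph{Shannon entropy} $I(p)=H(p)$. Fix $\gamma\in[0,1)$ and call $p$ \emph{informative} if $I(p)\ge(1-\gamma)I(q)$. A learner $\Phi:\X^n\to\Delta(\X)$ \emph{succeeds at $(n,\epsilon,\delta)$} if, for every $\T\in\cC$ and every faithful $q$,
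\begin{equation}\label{eq:success}
\Pr\big[\hall(\Phi(x^n),\T)\le\epsilon\ \text{ and }\ \Phi(x^n)\text{ is informative}\big]\ge1-\delta .
\end{equation}
The learner may depend on $\epsilon$ and $\delta$.

\citet{wgs} proved that finite VC-dimension suffices for (\ref{eq:success}), with a nearly matching lower bound for the worst class of each dimension. They also gave classes of arbitrarily large VC-dimension that need almost no data. This led them to the following open problem, posed for both measures above:
\begin{quote}
\emph{Which property of an individual concept class determines whether, and how fast, it can be learned without hallucination?}
\end{quote}

\paragraph{Weak vs.\ certified learners.} Our lower bounds apply to a requirement weaker than (\ref{eq:success}), and our upper bounds meet a stronger one. A learner is \emph{$(n,\epsilon)$-weak} if, for every $\T\in\cC$ and faithful $q$,
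\[
\E[\hall(\Phi(x^n),\T)]\le\epsilon\qquad\text{and}\qquad\Pr[\Phi(x^n)\text{ is informative}]\ge\tfrac18 .
\]
Success at $(n,\epsilon,\delta)$ with $\delta\le 7/8$ implies being $(n,\epsilon+\delta)$-weak. A learner is \emph{$(n,\epsilon,\delta)$-certified} if its output is informative with probability at least $1-\delta$, and $\hall(\Phi(x^n),\T)\le\epsilon$ holds for \emph{every} sample and \emph{every} $\T\in\cC$ containing it. For out-of-sample mass, the \emph{optimal rate} $\epsilon_n(\cC)$ is the infimum of all $\epsilon$ for which an $(n,\epsilon)$-weak learner exists.

Our results are as follows.
\begin{itemize}
\item \textbf{One function determines the optimal rate of every class.} We define the sealing function $d$ of a class (Definition~\ref{def:seal}). Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for a universal constant $K$, every $\cC$ and every $n\ge2$,
\begin{equation}\label{eq:main}
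(1-\gamma)\,\frac{d(n/K)/K-\log n}{n}\ \le\ \epsilon_n(\cC)\ \le\ K\,\frac{d(Kn)+\log n}{n}.
\end{equation}
This gives a necessary and sufficient condition for learnability (Corollary~\ref{cor:char}).

\item \textbf{Certified learning is as powerful as weak learning.} The upper bound is attained by a certified learner with $\gamma=0$, at any fixed confidence. It is the version-space rule that \citet{wgs} proposed for VC classes. That rule is therefore optimal for all classes, in the sense of (\ref{eq:main}).

\item \textbf{The learnable classes extend far beyond VC classes.} Up to logarithmic factors, $d$ is determined by a shattering-type quantity (Theorem~\ref{thm:cube}). Down-sets of $\mathbb N^k$ have optimal rate $\tilde\Theta(n^{-1/k})$, and prefix-closed binary languages have optimal rate $\Theta(1/\log n)$. Every sufficiently regular rate slower than $\log n/n$ occurs.

\item \textbf{A consensus dimension governs Shannon entropy.} Theorem~\ref{thm:entropy} bounds the sample complexity of every class from both sides, nearly linearly in one scale-sensitive dimension. It characterizes learnability from a number of samples polynomial in the sentence length.
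\end{itemize}

\paragraph{Interpretation.} A classifier must be correct on the instances it is given, while a generator chooses its own. A large set of unpredictable statements is thus harmless as long as the data leave something else that is safe to say. Hallucination is forced when the demonstrator still has new things to say and no unseen statement is safe. Our results show that this is the only obstruction. In particular, reading statistical hints from the frequencies in the data cannot improve on (\ref{eq:main}).

\subsection{Related work}
The closest work is \citet{wgs}, from which we take the model, the version-space rule and the question. \citet{kv} and \citet{ds} bound hallucination from below by the out-of-sample mass of the source and of the model, respectively. They assume a prior under which unseen statements are about equally likely to be true. Our lower bound constructs a hard prior from the class itself.

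In the adversarial model of \citet{km}, uniform generation is characterized by the closure dimension of \citet{lrt}. A scale-sensitive variant for representative generation appears in \citet{prr}. Our sealed sets are a fractional version of the closed sets underlying these notions. With i.i.d.\ data, finite closure dimension is sufficient but not necessary (Examples~\ref{ex:known}--\ref{ex:prefix}). \citet{kmv} obtain distribution-dependent rates for countable collections, and \citet{dds} and \citet{klz} study sampling when the demonstrator is uniform on the facts. Positive-only classification \citep{nat,bmmz} asks for a classifier and requires finite VC-dimension. Certified learners are a generative analogue of the reliable learners of \citet{rs}.

Several ingredients of our proofs are classical. Running an algorithm on a distribution supported on a random sample is the idea behind Theorem~1 of \citet{wgs}, and behind the quadratic reduction of \citet{gr} from one-sided to distribution-free testing. Out-of-sample mass changes with the sample size, so we need a different construction that loses only a constant factor. The upper bound uses symmetrization \citep{vc} and a held-out estimate in the spirit of \citet{good}. The entropy lower bound uses the moment matching method developed for support size estimation \citep{vv,wy}, which \citet{bfh} brought to the testing of VC classes.

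\section{Preliminaries}

Logarithms are natural unless a base is shown. For a finite $S\subset\X$, the \emph{version space} is $\cC_S=\{\T\in\cC:S\subset\T\}$. We call $S$ \emph{realizable} if $\cC_S\neq\emptyset$, and a sequence realizable if its set of entries is. A model $p$ is \emph{$\epsilon$-certified by $S$} if $\hall(p,\T)\le\epsilon$ for all $\T\in\cC_S$. It is then also $\epsilon$-certified by every superset of $S$.

\begin{definition}[Price of novelty]
For a finite realizable set $S$, let
\[
\kappa(S)=\inf_{p\in\Delta(\X\setminus S)}\ \sup_{\T\in\cC_S}\hall(p,\T),
\]
with $\kappa(S)=1$ if $S=\X$. We say that $S$ is \emph{$t$-sealed} if $\kappa(S)\ge t$.
\end{definition}

If $S\in\cC$, then $\kappa(S)=1$. If some $x\notin S$ lies in every member of $\cC_S$, then $\kappa(S)=0$. For classes closed under arbitrary intersections, these are the only two cases.

\begin{fact}\label{fact}
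Let $S$ and $S'$ be finite realizable sets.
\begin{itemize}
\item[(a)] If $p$ is $\epsilon$-certified by $S$, then $\kappa(S)\,p[\X\setminus S]\le\epsilon$.
\item[(b)] $\kappa(S\cap S')\ge\frac12\min\{\kappa(S),\kappa(S')\}$.
\item[(c)] If $S\ne\emptyset$ and $\epsilon>0$, there is a model $\Psi_\epsilon(S)$, $\epsilon$-certified by $S$, such that for every $q$,
\[
q[\X\setminus S]\,\kappa(S)\le\epsilon/2\quad\Longrightarrow\quad\Psi_\epsilon(S)[\X\setminus S]\ge q[\X\setminus S].
\]
\end{itemize}
\end{fact}
\begin{proof}
For (a), condition $p$ on $\X\setminus S$. For (b), a distribution on $\X\setminus(S\cap S')$ has mass at least $1/2$ outside $S$ or outside $S'$, and we apply (a). For (c), the case $S=\X$ is trivial. Otherwise, choose $p'\in\Delta(\X\setminus S)$ that is $(\kappa(S)+\epsilon/2)$-certified by $S$. Give weight $\min\{1,\epsilon/(2\kappa(S))\}$ to $p'$ and the remaining weight to a point of $S$.
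\end{proof}

The version-space rule of \citet{wgs} maximizes $I$ over the $\epsilon$-certified models. We work with $\Psi_\epsilon$ because the maximum need not be attained. Any maximizer does at least as well.

Let $z=(z_1,\dots,z_\ell)$ be a sequence, possibly with repetitions, and let $m_x$ be the number of times $x$ occurs in it. For a uniformly random $\sigma\in\{0,1\}^\ell$, let $z_\sigma=\{z_i:\sigma_i=1\}$. Each $x$ belongs to $z_\sigma$ independently with probability $1-2^{-m_x}$. Put
\[
\nu(z)=\E_\sigma\big|\{i:z_i\notin z_\sigma\}\big|=\sum_x m_x2^{-m_x}.
\]
Each point contributes at most $1/2$ to this sum.

\begin{definition}[Sealing function]\label{def:seal}
For $\beta\in(0,1)$ and $N\ge0$, let $d_\beta(N)$ be the supremum of $t\,\nu(z)$ over all $t\in[0,1]$ and all realizable sequences $z$ of length at most $N$ such that
\[
\Pr_\sigma[z_\sigma\text{ is $t$-sealed}]\ge\beta .
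\]
The \emph{sealing function} of $\cC$ is $d=d_{3/4}$.
\end{definition}

Thus $d(N)$ is large if there is a list of $N$ facts whose sublists typically omit many entries and yet allow no safe new statement. The definition mentions neither learners nor demonstrators. The function $d$ is nondecreasing, and $d(N)\le N/2$.

\section{Impossibility Results}

By Fact~\ref{fact}(a), a sealed sample defeats a certified learner. It need not defeat a general learner, which may bet that the facts do not end where the sample does. To punish this bet, we support the demonstrator on a random sealed set $W$. The difficulty is that the learner escapes if it can predict even one unseen point of $W$. We choose the weights of the demonstrator so that \emph{every} unseen point is unlikely to lie in $W$, while the total unseen mass stays of order $\nu(z)/n$.

\begin{theorem}[Sealed sets force hallucination]\label{thm:lower}
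For every $\beta\in(0,1)$ there is a constant $K$, depending only on $\beta$, with the following property. If $n\ge2$ and $\cC$ has an $(n,\epsilon)$-weak learner for out-of-sample mass, then
\[
d_\beta(n/K)\le K\Big(\frac{n\epsilon}{1-\gamma}+\log n\Big).
\]
\end{theorem}
\begin{proof}
Throughout, $K$ is sufficiently large in terms of $\beta$. Let $\Phi$ be the learner. Fix a realizable $z$ of length at most $n/K$ and $t\in[0,1]$ with $\Pr[\kappa(z_\sigma)\ge t]\ge\beta$. Write $\nu=\nu(z)$, and let $Z$ be the set of entries of $z$. We must bound $t\nu$, so we may assume $\nu>K\log n$. Then $n\ge K$ and $|Z|\ge2\nu\ge K$.

\emph{Step 1: a random demonstrator.} Take any $r=\lceil\log_2(2/\beta)\rceil$ points of $Z$. The set $z_\sigma$ misses all of them with probability at most $\beta/2$. Hence one of them, say $x_0$, satisfies
\[
\Pr[x_0\in z_\sigma,\ \kappa(z_\sigma)\ge t]\ge b:=\beta/(2r).
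\]
Let $W$ have the law of $z_\sigma$ given $x_0\in z_\sigma$. Each $x\in Z'=Z\setminus\{x_0\}$ still belongs to $W$ independently with probability $1-2^{-m_x}$. The event $F=\{\kappa(W)\ge t\}$ has probability at least $b$. Set
\[
a=b/64,\qquad\lambda_x=\log(2^{m_x}/a)\quad(x\in Z').
\]
Then $\sum_{x\in Z'}\lambda_x\le(1+\log(1/a))\,n/K\le n/2$. Choose the constant $\lambda_{x_0}$ so that $\Lambda=\sum_{x\in W}\lambda_x$ has mean $n-n^{2/3}$. We have
\[
\lambda_{x_0}\ge n/4,\qquad\Lambda\le2n,\qquad\mathrm{Var}(\Lambda)\le\sum_{x\in Z'}\lambda_x^22^{-m_x}=O_\beta(n).
\]
Define $q_W[x]=\lambda_x/\Lambda$ for $x\in W$. This demonstrator is faithful for every $\T\in\cC_W$, and $\cC_W\ne\emptyset$.

\emph{Step 2: sampling by clocks.} Give each $x\in Z$ a Poisson clock of rate $\lambda_x$, with the clocks independent of each other and of $W$. Record only the rings of points in $W$. Let $x^n$ list the points responsible for the first $n$ recorded rings, and let $R$ be the time of the $n$th. Given $W$, the sample $x^n$ is i.i.d.\ from $q_W$. Write $\hat p=\Phi(x^n)$.

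For $s\le2$, the number of recorded rings by time $s$ has mean $s(n-n^{2/3})$ and variance $s\E\Lambda+s^2\mathrm{Var}(\Lambda)=O_\beta(n)$. Let $u=1+3n^{-1/3}$, so that the mean at time $u$ is at least $n+n^{2/3}$. By Chebyshev's inequality and $\lambda_{x_0}\ge n/4$, the event
\[
G=\{1\le R\le u\ \text{ and }\ x_0\in S\}
\]
has probability $1-O_\beta(n^{-1/3})\ge1-a$.

\emph{Step 3: the learner cannot find unseen points of $W$.} Let $\mathcal H$ consist of $x^n$ and the times of these $n$ rings. It determines $G$ and $\hat p$. Its density given $W$ is
\[
1\{S\subset W\}\ \prod_{i=1}^n\lambda_{x_i}\ \prod_{x\in W}e^{-\lambda_xR}.
\]
The prior of $W$ is a product measure, so its posterior is one too. For $x\in Z'\setminus S$, the posterior odds of $x\in W$ equal $(2^{m_x}-1)e^{-\lambda_xR}$, which is at most $a$ when $R\ge1$. Therefore, on $G$,
\[
\E\big[\hat p[W\setminus S]\mid\mathcal H\big]\le a\,\hat p[\X\setminus S].
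\]
By Markov's inequality, the probability that $G$ holds and the following inequality fails is at most $2a$:
\begin{equation}\label{eq:escape}
\hat p[\X\setminus W]\ge\tfrac12\,\hat p[\X\setminus S].
\end{equation}

\emph{Step 4: the demonstrator has unseen mass.} Call $x\in Z'$ \emph{light} if $m_x\le2\log_2n$. Light points have $\lambda_x\le\lambda^*:=2\log n+\log(1/a)$, and $\lambda^*(u-1)\le1$. Let $Y$ be the sum of $\lambda_x$ over the light $x\in W$ whose clocks are silent on $[0,u]$. The contributions of different points are independent, and that of $x$ has mean
\[
\lambda_x(1-2^{-m_x})e^{-\lambda_xu}\ \ge\ (m_x\log2)\cdot\frac12\cdot\frac{a2^{-m_x}}{e}\ \ge\ \frac a8\,m_x2^{-m_x}.
\]
The point $x_0$ and the other non-light points together contribute at most $1$ to $\nu$. Hence $\E Y\ge a\nu/10$. Since $\mathrm{Var}(Y)\le\lambda^*\E Y$ and $\nu>K\log n$, Chebyshev's inequality gives
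\[
\Pr[Y<a\nu/20]\le4\lambda^*/\E Y\le a.
\]
On $G$, no point counted in $Y$ lies in $S$. So on $G\cap\{Y\ge a\nu/20\}$,
\begin{equation}\label{eq:mass}
q_W[\X\setminus S]\ge\frac Y{2n}\ge\frac{a\nu}{40n}.
\end{equation}

\emph{Step 5: averaging.} Inequalities (\ref{eq:escape}) and (\ref{eq:mass}) both hold outside an event of probability at most $4a\le\Pr[F]/16$. For each value of $W$, the model $\hat p$ is informative with probability at least $1/8$. Thus, conditionally on $F$, with probability at least $1/16$ we have $\hat p[\X\setminus W]\ge(1-\gamma)a\nu/(80n)$. It follows that, for some $t$-sealed value of $W$, the average $\bar p=\E[\hat p\mid W]$ satisfies
\[
\bar p[\X\setminus W]\ge\frac{(1-\gamma)a\nu}{1280\,n}.
\]
The weak guarantee applies to $(q_W,\T)$ for \emph{every} $\T\in\cC_W$, and $\hall(\cdot,\T)$ is linear. Hence $\bar p$ is $\epsilon$-certified by $W$. Fact~\ref{fact}(a) gives $t\nu\le1280\,n\epsilon/(a(1-\gamma))$, as required.
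\end{proof}

\section{Non-Hallucinating Learning via Certification}

\subsection{The out-of-sample mass case}

By Fact~\ref{fact}(c), an upper bound follows once we control the product of the unseen mass and the price of novelty.

\begin{lemma}\label{lem:upper}
For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, such that for all $\cC$, all $\beta\in(0,1)$, all $n\ge1$ and every $q$ faithful for a member of $\cC$,
\[
\Pr\Big[q[\X\setminus S]\,\kappa(S)>K\,\frac{d_\beta(2n)+1}n\Big]\le\beta+\delta .
\]
\end{lemma}
\begin{proof}
The claim is trivial for $n\le K$, so assume that $n$ is large in terms of $\delta$. Let $\ell=2(n-\lceil n^{2/3}\rceil)\ge n$. Draw $z\sim q^\ell$ and an independent uniform $\sigma\in\{0,1\}^\ell$. Put $B=\sum_i\sigma_i$ and $S_0=z_\sigma$. List the entries with $\sigma_i=1$, append fresh draws from $q$, and let $x^n$ be the first $n$ terms. Then $x^n\sim q^n$.

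We first compare $S$ with $S_0$. A point with $q[x]\ge4\log n/n$ is missed by $S_0$ with probability $(1-q[x]/2)^\ell\le n^{-2}$, and there are at most $n$ such points. So with probability $1-o(1)$, uniformly in $q$, the set $S_0$ contains all of them, and
\[
n-2n^{2/3}\le B\le n,\qquad\ell-B\ge n/2 .
\]
Suppose that this happens, so that $S_0\subset S$. If $S_0=\X$, the unseen mass is zero. Otherwise choose $p_0\in\Delta(\X\setminus S_0)$, depending only on $S_0$, that is $(\kappa(S_0)+1/n)$-certified by $S_0$. Over the fresh draws,
\[
\E\,p_0[S]\le2n^{2/3}\cdot4\log n/n=o(1).
\]
When $p_0[S]\le1/2$, conditioning $p_0$ on $\X\setminus S$ shows that
\begin{equation}\label{eq:compare}
\kappa(S)\le2\kappa(S_0)+2/n .
\end{equation}
The events excluded so far have total probability at most $\delta/2$.

Next, let $V=|\{i:z_i\notin S_0\}|$. Since $\E[V\mid z]=\nu(z)$, we have $V\le4\nu(z)/\delta$ with probability at least $1-\delta/4$. Given $\sigma$ and the entries with $\sigma_i=1$, the variable $V$ is binomial with mean $\mu=(\ell-B)\,q[\X\setminus S_0]$. If $\mu>16/\delta$, then $\Pr[V<\mu/2]\le4/\mu<\delta/4$. So $\mu\le2V+16/\delta$ with probability at least $1-\delta/4$. On all of these events,
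\begin{equation}\label{eq:holdout}
n\,q[\X\setminus S]\le2\mu\le(16\nu(z)+32)/\delta .
\end{equation}

Finally, for each realizable $z$,
\[
\Pr_\sigma[\nu(z)\kappa(z_\sigma)>d_\beta(2n)]<\beta .
\]
Otherwise the least value $t$ of $\kappa(z_\sigma)$ on this event would contradict Definition~\ref{def:seal}. Combining this with (\ref{eq:compare}) and (\ref{eq:holdout}), with probability at least $1-\beta-\delta$ we obtain
\[
n\,q[\X\setminus S]\,\kappa(S)\le(32\,d_\beta(2n)+66)/\delta.\qedhere
\]
\end{proof}

With $\beta=3/4$, the lemma gives only a weak learner. Theorem~\ref{thm:lower} applies to weak learners for every $\beta$, so we can use the lower bound to amplify the confidence.

\begin{theorem}[Certified learning at the optimal rate]\label{thm:upper}
For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, such that for all $\cC$, all $n\ge2$ and all
\[
\epsilon\ge K\,\frac{d(Kn)+\log n}{n},
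\]
the rule $\Psi_\epsilon$ is an $(n,\epsilon,\delta)$-certified learner for out-of-sample mass, with $\gamma=0$.
\end{theorem}
\begin{proof}
Let $K_1$ be the constant of Theorem~\ref{thm:lower} for $\beta=\delta/2$, and let $n'=\lceil2K_1n\rceil$. Apply Lemma~\ref{lem:upper} at sample size $n'$, with $3/4$ and $1/8$ in place of $\beta$ and $\delta$. By Fact~\ref{fact}(c), there is an $(n',\epsilon')$-weak learner with $\gamma=0$ and $n'\epsilon'=O(d(2n')+1)$. Theorem~\ref{thm:lower} now gives
\[
d_{\delta/2}(2n)\le d_{\delta/2}(n'/K_1)=O_\delta\big(d(2n')+\log n\big).
\]
Apply Lemma~\ref{lem:upper} again at sample size $n$, with $\delta/2$ in place of both parameters, and use Fact~\ref{fact}(c).
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove (\ref{eq:main}). Turning to learnability, note that more data can make the task harder, since fewer statements remain new. We therefore treat three quantifications over $n$. The last is the one in Definition~3 of \citet{wgs}.

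\begin{corollary}[Characterization of learnability]\label{cor:char}
Fix $\cC$ and $\gamma\in[0,1)$. For out-of-sample mass, let $\mathcal N(\epsilon,\delta)$ be the set of $n\ge1$ for which some learner succeeds at $(n,\epsilon,\delta)$.
\begin{itemize}
\item[1.] $\mathcal N(\epsilon,\delta)$ contains all large $n$, for all $\epsilon,\delta>0$, if and only if $d(N)/N\to0$.
\item[2.] $\mathcal N(\epsilon,\delta)$ is infinite for all $\epsilon,\delta>0$ if and only if $\liminf_{N\to\infty}d(N)/N=0$.
\item[3.] $\mathcal N(\epsilon,\delta)$ is nonempty for all $\epsilon,\delta>0$ if and only if either $\liminf_{N\to\infty}d(N)/N=0$, or $\kappa(\{x\})=0$ for every $x$ lying in a concept of size at least two.
\end{itemize}
In each case the learner can be taken to be certified, with $\gamma=0$.
\end{corollary}
\begin{proof}
In parts 1 and 2, sufficiency is Theorem~\ref{thm:upper}, applied for part 2 at $n=\lfloor N/K\rfloor$ along a suitable sequence of $N$. For necessity, let $\epsilon\le1/2$. By Theorem~\ref{thm:lower}, every $n\ge2$ in $\mathcal N(\epsilon,\epsilon)$ satisfies
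\[
\frac{d(n/K)}n\le K\Big(\frac{2\epsilon}{1-\gamma}+\frac{\log n}n\Big).
\]
Let $n\to\infty$ and then $\epsilon\to0$, using the monotonicity of $d$.

For part 3, the second alternative makes $\Psi_\epsilon$ succeed with $n=1$. Conversely, suppose that all the sets $\mathcal N(\epsilon,\delta)$ are nonempty and one of them is finite. They shrink as $\epsilon$ and $\delta$ decrease, so some $n$ lies in all of them. Let $\{x,y\}$ be realizable with $x\neq y$, and take $\delta<2^{-n}$. The sample $(x,\dots,x)$ has probability $1$ under the point mass at $x$, and probability $2^{-n}$ under $\Uni(\{x,y\})$. So the output on this sample is $\epsilon$-certified by $\{x\}$ and has mass at least $(1-\gamma)/2$ outside $\{x\}$. Fact~\ref{fact}(a) gives $\kappa(\{x\})\le2\epsilon/(1-\gamma)$ for every $\epsilon>0$.
\end{proof}

\subsection{Sealed cubes and examples}

The sealing function refers to most sublists of a list with repetitions. At the cost of logarithmic factors, it can be replaced by a quantity that refers to all subsets of a set, as the VC-dimension does.

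\begin{definition}[Sealed cube]
A pair $(A,D)$ of disjoint finite sets is a \emph{$t$-sealed cube} if $A\cup D$ is realizable and $A\cup B$ is $t$-sealed for every $B\subset D$. Let $v(N)$ be the supremum of $t|D|$ over all $t$-sealed cubes with $|A|+|D|\le N$.
\end{definition}

\begin{theorem}\label{thm:cube}
For every class $\cC$:
\begin{itemize}
\item[1.] If $(A,D)$ is a $t$-sealed cube, then $d\big(|D|+|A|\lceil\log_2(4|A|)\rceil\big)\ge t|D|/2$, where the second summand is $0$ for $A=\emptyset$.
\item[2.] For all integers $N,k\ge1$, we have $d(N)\le k\,(8v(N)+12)+N2^{-k}$.
\end{itemize}
In particular, $v(N)\le2d(N\lceil\log_2(4N)\rceil)$ and $d(N)=O((v(N)+1)\log N)$. Moreover, $v(N)=o(N)$ implies $d(N)=o(N)$.
\end{theorem}
\begin{proof}
For part 1, let $z$ list each point of $D$ once and each point of $A$ exactly $\lceil\log_2(4|A|)\rceil$ times. Then $\nu(z)\ge|D|/2$, and $A\subset z_\sigma$ with probability at least $3/4$.

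For part 2, take $z$ and $t$ as in the definition of $d(N)$. Let $Z$ be the set of entries and let $s=\sum_{x\in Z}2^{-m_x}$. Separating the points with $m_x>k$ gives $\nu(z)\le ks+N2^{-k}$. So it suffices to prove $ts\le8v(N)$ when $s>12$.

Put each $x\in Z$ in a set $D_0$ independently with probability $2^{1-m_x}$, and let $A=Z\setminus D_0$. If $B$ is a uniform subset of $D_0$, then $A\cup B$ has the law of $z_\sigma$. Hence the family
\[
\mathcal F=\{B\subset D_0:\kappa(A\cup B)\ge t\}
\]
has expected density at least $3/4$ in $2^{D_0}$. Its density is thus at least $2/3$ with probability at least $1/4$. Also $|D_0|$ has mean $2s$ and variance at most $2s$, so $\Pr[|D_0|<s]\le2/s<1/4$. Fix $D_0$ such that $|D_0|\ge s$ and $\mathcal F$ has density at least $2/3$.

By the lemma of \citet{pajor}, every family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. So at least a third of the subsets of $D_0$ both belong to $\mathcal F$ and are shattered by it. By Chebyshev's inequality, the fraction of subsets of size below $|D_0|/4$ is at most $4/|D_0|<1/3$. We can therefore choose a shattered $D\in\mathcal F$ with $|D|\ge s/4$.

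For each $B\subset D$, choose $B'\in\mathcal F$ with $B'\cap D=B$. Then $A\cup B=(A\cup D)\cap(A\cup B')$ is $(t/2)$-sealed by Fact~\ref{fact}(b). Thus $v(N)\ge ts/8$.

The final assertions follow from part 1, and from part 2 with $k=\lceil\log_2N\rceil$ or with $k$ a large constant.
\end{proof}

In the examples, $\gamma$ is fixed.

\begin{example}[VC-dimension and closure dimension]\label{ex:known}
Let $(A,D)$ be a $t$-sealed cube with $D\neq\emptyset$, and let $B\subset D$ have size at most $|D|/2$. Testing $\kappa(A\cup B)$ on $\Uni(D\setminus B)$ gives a concept that contains $B$ and misses at least $t|D|/2$ points of $D$. One such trace on $D$ contains at most $2^{|D|-t|D|/2}$ sets $B$. Hence $\cC$ has at least $2^{t|D|/2-1}$ traces on $D$, and Sauer's lemma gives
\[
v(N)\le2\,\mathsf{VC}(\cC)\log_2(N+1)+2.
\]
The closure dimension is the largest size $c$ of a realizable $S$ for which $\bigcap\cC_S$ is finite. Larger realizable sets have $\kappa=0$, so $v(N)\le c$. Finiteness of either dimension thus yields the rate $\tilde O(1/n)$.
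\end{example}

Both dimensions are infinite in the remaining examples.

\begin{example}[Monotone facts]
Fix $k\ge2$, and let $\cC$ consist of the down-sets of $\mathbb N^k$ in the coordinatewise order, where $0\in\mathbb N$. A finite set has $\kappa=1$ if it is a down-set, and $\kappa=0$ otherwise. The cubes with $A=\{x:\sum_ix_i<\ell\}$ and $D=\{x:\sum_ix_i=\ell\}$ give $v(N)=\Omega(N^{1-1/k})$.

Conversely, in a cube with $t>0$ and $|A|+|D|\le N$, the set $D$ is an antichain in the down-set $A\cup D$. For each $i$, the segments $\{x-je_i:0\le j\le x_i\}$ with $x\in D$ are disjoint. Hence $\sum_{x\in D}\sum_i(x_i+1)\le kN$, and half of $D$ lies in a box of side at most $2kN/|D|$. An antichain meets each axis-parallel line at most once, so $|D|/2\le(2kN/|D|)^{k-1}$. Therefore $v(N)=\Theta(N^{1-1/k})$, and
\[
\epsilon_n(\cC)=\tilde\Theta(n^{-1/k}).
\]
\end{example}

\begin{example}[Prefix-closed languages]\label{ex:prefix}
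Let $\cC$ consist of the prefix-closed subsets of $\{0,1\}^*$. Again $\kappa$ is the indicator of membership in $\cC$. The strings of length less than $\ell$ and those of length $\ell$ form a $1$-sealed cube. So $v(N)=\Theta(N)$, and $d(N)=\Omega(N/\log N)$ by Theorem~\ref{thm:cube}.

For the converse, let $z$ have length at most $N$, and suppose that $z_\sigma$ is prefix-closed with probability at least $3/4$. Call $x$ heavy if $m_x>\frac14\log_2N$. Heavy strings contribute at most $N^{3/4}$ to $\nu(z)$, and they have $O(N/\log N)$ children in the binary tree. Let $r$ count the nonempty strings in $z$ that are not heavy and whose parent is not heavy. Each edge of the tree meets at most four others, so at least $r/5$ of these child--parent edges are pairwise disjoint. Independently on each of them, with probability at least $N^{-1/4}/2$, the child lies in $z_\sigma$ and the parent does not. This forces $r=O(N^{1/4})$. Hence $d(N)=\Theta(N/\log N)$, and
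\[
\epsilon_n(\cC)=\Theta(1/\log n).
\]
The class of all subsets of $\{0,1\}^*$ also has $v(N)=\Theta(N)$, but its optimal rate is bounded away from zero. So the order of growth of $v$ cannot replace $d$ in Corollary~\ref{cor:char}, and the logarithm in part 1 of Theorem~\ref{thm:cube} is necessary.
\end{example}

\begin{example}[Arbitrary rates]
Let $f$ be positive and nondecreasing, with $f(n)\le n$, $f(2n)\le2f(n)$ and $f(n)/\log n\to\infty$. For $j\ge1$, take pairwise disjoint sets $A_j,D_j$ of sizes $\lceil2^j/j\rceil$ and $\lceil f(2^j)\rceil$. Let $\cC=\{A_j\cup B:j\ge1,\ B\subset D_j\}$. Each $(A_j,D_j)$ is a $1$-sealed cube, so $d(N)=\Omega(f(N))$.

Conversely, a nonempty $z$ as in the definition of $d(N)$, with $t>0$, lies in one block $A_j\cup D_j$. A $t$-sealed subset of this block is empty or contains $A_j$. Hence $\Pr[A_j\subset z_\sigma]\ge1/4$, which gives $\sum_{x\in A_j}2^{-m_x}\le2$. By Jensen's inequality, $N\ge|A_j|(\log_2|A_j|-1)$, so $2^j=O(N)$. Also $\nu(z)\le|D_j|/2+2\log_2N+1=O(f(N))$. Therefore $\epsilon_n(\cC)=\Theta(f(n)/n)$.
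\end{example}

\subsection{The Shannon entropy case}

On an infinite domain the entropy requirement is vacuous, since mass $\epsilon$ can carry infinite entropy. We therefore take $3\le|\X|<\infty$ and study the sample complexity. The quantity $L=\log|\X|$ plays the role of the sentence length. The VC-dimension may be exponential in $L$.

One safe new statement is no longer enough, so we count how many statements the version space agrees on.

\begin{definition}[Consensus dimension]
For $t\in(0,1/2]$ and a nonempty realizable set $S$, let
\[
w_t(S)=\min_{\mu\in\Delta(\cC_S)}\Big|\Big\{x:\Pr_{\T\sim\mu}[x\notin\T]<t\Big\}\Big| .
\]
The \emph{consensus dimension} $\mathsf{CD}_t(\cC)$ is the largest $k\ge1$ for which there is a nonempty realizable $U$ such that the set $S$ of $k$ independent uniform draws from $U$ satisfies
\[
\Pr\big[w_t(S)\le(1-t)|U|^{1-\gamma}\big]\ge1/2 .
\]
It is $0$ if there is no such $k$.
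\end{definition}

The quantity $w_t(S)$ is nondecreasing in $S$ and is at least $|S|$, so the dimension is finite. We will use the following bound. If $V\subset\X$ and $p[\X\setminus V]\le r<1$, then
\begin{equation}\label{eq:ent}
H(p)\le\log|V|+2\sqrt r+rL .
\end{equation}
It follows from the chain rule, because the binary entropy of $s$ is at most $2\sqrt s$.

\begin{theorem}\label{thm:entropy}
There is a universal constant $K$ such that the following hold for Shannon entropy, for every $\cC$ and every $\gamma\in[0,1)$.
\begin{itemize}
\item[1.] Let $\epsilon,\delta\in(0,1/2]$. The rule that outputs an $\epsilon$-certified model of maximum entropy is an $(n,\epsilon,\delta)$-certified learner whenever
\[
n\ge K\big(\mathsf{CD}_{\epsilon^3/12}(\cC)+1\big)\,L^2\epsilon^{-7}\log(2/\delta).
\]
\item[2.] Let $t\in(0,1/2]$ and $n\ge2$. If $\cC$ has an $(n,t^3/(2048L))$-weak learner, then
\[
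\mathsf{CD}_t(\cC)\le K\,(L/t)\,n\log n .
\]
\end{itemize}
Consequently, a family of classes is learnable from $\mathrm{poly}(L,1/\epsilon,1/\delta)$ samples if and only if $\mathsf{CD}_t\le\mathrm{poly}(L,1/t)$.
\end{theorem}
\begin{proof}
Part 2 is proved in Appendix~\ref{app}. For part 1, put
\[
t=\epsilon^3/12,\qquad r=t^2/(32L),\qquad J=\lceil L+\log(1/r)\rceil .
\]
Consider the levels $U_j=\{x:e^{-j-1}<q[x]\le e^{-j}\}$ for $0\le j<J$. Let $U$ be the union of the levels with $q[U_j]\ge r/J$. Then $U$ is realizable and $q[U]\ge1-2r$, so (\ref{eq:ent}) gives $H(q)\le\log|U|+t$. A point $x$ in a retained level $U_j$ satisfies
\[
q[x]\ge\frac{q[U_j]}{e|U_j|}\ge\frac\alpha{|U|},\qquad\text{where }\alpha=\frac r{eJ}.
\]
Thus $q$ is a mixture in which $\Uni(U)$ has weight $\alpha$, and $1/\alpha=O(L^2\epsilon^{-7})$.

By a Chernoff bound, with probability at least $1-\delta/2$ the draws from this component fill $\lceil\log_2(2/\delta)\rceil$ blocks of size $\mathsf{CD}_t(\cC)+1$. Each block independently has $w_t>(1-t)|U|^{1-\gamma}$ with probability at least $1/2$. So with probability at least $1-\delta$, the whole sample satisfies $w:=w_t(S)>(1-t)|U|^{1-\gamma}$.

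For every $\mu\in\Delta(\cC_S)$, the uniform distribution on $\{x:\Pr_\mu[x\notin\T]<t\}$ has all atoms at most $1/w$, and its $\mu$-average hallucination rate is at most $t$. By the minimax theorem, some $p$ with all atoms at most $1/w$ is $t$-certified by $S$. It satisfies
\[
H(p)\ge\log w\ge(1-\gamma)H(q)-3t .
\]
It remains to recover the deficit $3t$. If $L-H(p)\le\epsilon^2/2$, then Pinsker's inequality puts $p$ within total variation $\epsilon/2$ of $\Uni(\X)$. So $\Uni(\X)$ is $\epsilon$-certified, and it is informative. Otherwise, the model $(1-\epsilon/2)p+(\epsilon/2)\Uni(\X)$ is $\epsilon$-certified, and by concavity its entropy is at least $H(p)+\epsilon^3/4=H(p)+3t$.
\end{proof}

\section{Conclusion and Discussion}

We have characterized the concept classes for which a generative model can match the novelty of its data without hallucinating, together with their optimal rates. The answer is the growth of the sealing function. Finite VC-dimension and finite closure dimension are two ways of making it nearly constant, and natural classes fill the range up to linear growth. Whenever learning is possible, the hallucination guarantee can be made to follow from the sample and the class alone. Independence of the data is then needed only to show that the model is informative.

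Several questions remain. We have not optimized the dependence on $\delta$ in Theorem~\ref{thm:upper}. The entropy characterization is coarser than (\ref{eq:main}), since it loses factors polynomial in $L/\epsilon$ in both the sample size and the scale. Our results concern improper learners without prompts, and they do not address running time. It would be useful to know for which classes a nearly optimal certified model can be computed efficiently.

\begin{thebibliography}{19}

\bibitem[Ben-David et~al.(2026)]{bmmz}
S.~Ben-David, F.~Mansouri, A.~Mehrotra, and M.~Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

\bibitem[Blais et~al.(2021)]{bfh}
E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.

\bibitem[Das and Srivastava(2026)]{ds}
N.~P. Das and P.~Srivastava. Innovation: An almost characterization of hallucination. arXiv:2605.26808, 2026.

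\bibitem[De et~al.(2015)]{dds}
A.~De, I.~Diakonikolas, and R.~A. Servedio. Learning from satisfying assignments. In \emph{SODA}, 2015.

\bibitem[Goldreich and Ron(2016)]{gr}
O.~Goldreich and D.~Ron. On sample-based testers. \emph{ACM Transactions on Computation Theory}, 8(2), 2016.

\bibitem[Good(1953)]{good}
I.~J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40:237--264, 1953.

\bibitem[Kalai and Vempala(2024)]{kv}
A.~T. Kalai and S.~S. Vempala. Calibrated language models must hallucinate. In \emph{STOC}, 2024.

\bibitem[Kalavasis et~al.(2025)]{kmv}
A.~Kalavasis, A.~Mehrotra, and G.~Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. In \emph{STOC}, 2025.

\bibitem[Kalavasis et~al.(2026)]{klz}
A.~Kalavasis, S.~Li, and M.~Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

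\bibitem[Kleinberg and Mullainathan(2024)]{km}
J.~Kleinberg and S.~Mullainathan. Language generation in the limit. In \emph{NeurIPS}, 2024.

\bibitem[Li et~al.(2025)]{lrt}
J.~Li, V.~Raman, and A.~Tewari. Generation through the lens of learning theory. In \emph{COLT}, 2025.

\bibitem[Natarajan(1987)]{nat}
B.~K. Natarajan. On learning Boolean functions. In \emph{STOC}, 1987.

\bibitem[Pajor(1985)]{pajor}
A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem[Peale et~al.(2025)]{prr}
C.~Peale, V.~Raman, and O.~Reingold. Representative language generation. arXiv:2505.21819, 2025.

\bibitem[Rivest and Sloan(1988)]{rs}
R.~L. Rivest and R.~Sloan. Learning complicated concepts reliably and usefully. In \emph{AAAI}, 1988.

\bibitem[Valiant and Valiant(2011)]{vv}
G.~Valiant and P.~Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.

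\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2):264--280, 1971.

\bibitem[Wu et~al.(2025)]{wgs}
C.~Wu, A.~Grama, and W.~Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. In \emph{ICLR}, 2025. arXiv:2410.19217.

\bibitem[Wu and Yang(2019)]{wy}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2):857--883, 2019.

\end{thebibliography}

\appendix
\section{The Lower Bound for Shannon Entropy}\label{app}

We first show that a weak learner yields a certified model of nearly the same entropy. The proof builds two random demonstrators that $n$ samples cannot tell apart. One is close to $q$, and the other is supported on a slightly larger sample from $q$.

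\begin{lemma}\label{lem:transfer}
Suppose that $\Phi$ is an $(n,\epsilon)$-weak learner for Shannon entropy, with $n\ge2$, and let $\eta\in(0,1/2]$. There is $N=O(n\log n/\eta)$ such that the following holds for every $q$ faithful for a member of $\cC$. With probability at least $3/4$, the set of $N$ i.i.d.\ draws from $q$ $32\epsilon$-certifies a model of entropy at least $h:=(1-\eta)(1-\gamma)H(q)$.
\end{lemma}
\begin{proof}
Put $\xi=1/64$, $\rho=\xi\eta/7$, $m=256n$ and $k=\lceil\log_2(m/\xi)\rceil$. Define nodes $\lambda_0=\rho/(4k)$ and $\lambda_j=j^2/(4k)$ for $1\le j\le k$. Let
\[
c_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}\qquad(0\le j\le k)
\]
be the Lagrange weights for evaluation at $0$. Then $\sum_jc_j=1$ and $c_0>0$. For $j\ge1$,
\[
|c_j|=\frac{\rho}{j^2-\rho}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4\rho}{j^2}.
\]
So the negative weights have total absolute value at most $7\rho$, and the positive weights total at most $2$.

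For $r\ge1$, let $\varphi_r(\lambda)=e^{-\lambda}\lambda^{r-1}/r!$. For any signs $s_r$, the function $g=\sum_rs_r\varphi_r$ has the form $g(\lambda)=\E f(Y)$, with $Y\sim\mathrm{Poi}(\lambda)$ and $|f|\le1$. Differentiating in $\lambda$ replaces $f$ by its forward difference, so $|g^{(k+1)}|\le2^{k+1}$ on $[0,\infty)$. The remainder formula for Lagrange interpolation, with a suitable choice of signs, gives
\begin{equation}\label{eq:match}
\sum_{r\ge1}\Big|\varphi_r(0)-\sum_jc_j\varphi_r(\lambda_j)\Big|\le\frac{2^{k+1}}{(k+1)!}\cdot\frac\rho{4k}\cdot\frac{(k!)^2}{(4k)^k}\le2^{-k}\le\frac\xi m .
\end{equation}

A \emph{source} of rate $\lambda$ draws one label from $q$ and emits that label at the times of a Poisson process of rate $\lambda$. Consider two experiments, in each of which all choices are independent.
\begin{itemize}
\item[($+$)] For each $j$ with $c_j>0$, there are $\mathrm{Poi}(mc_j/\lambda_j)$ sources of rate $\lambda_j$.
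\item[($-$)] For each $j$ with $c_j<0$, there are $\mathrm{Poi}(m|c_j|/\lambda_j)$ sources of rate $\lambda_j$. In addition, a Poisson stream of rate $m$ emits fresh draws from $q$.
\end{itemize}
Let $x^n$ be the first $n$ emissions, which is defined whenever the total rate is positive. Given the sources and their labels, $x^n$ is i.i.d.\ from the rate-weighted mixture of the emitters. Call this mixture $q_+$ or $q_-$. Its support lies in that of $q$.

Regard each emission of the stream as a source that emits once. In each experiment, the numbers of sources emitting exactly $r$ times during $[0,1]$, for $r\ge1$, are independent Poisson variables. Their means are, respectively,
\[
m\sum_{c_j>0}c_j\varphi_r(\lambda_j)\qquad\text{and}\qquad m\varphi_r(0)+m\sum_{c_j<0}|c_j|\varphi_r(\lambda_j).
\]
The total variation distance between two Poisson laws is at most the difference of their means. By (\ref{eq:match}), the two count vectors are within distance $\xi$. Given the counts, the emitted sequence has the same law in both experiments: independent labels from $q$, repeated as prescribed and put in uniformly random order. The stream alone emits at least $n$ times during $[0,1]$ with probability at least $1-\xi$. So the experiments can be coupled to give the same $x^n$ with probability at least $1-2\xi$.

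In experiment ($-$), the total rate of the sources has mean at most $7\rho m=\xi\eta m$. With probability at least $1-\xi$ it is at most $\eta m$. In that case $q_-\ge(1-\eta)q$ pointwise, and $H(q_-)\ge(1-\eta)H(q)$ by concavity. Hence $H(\Phi(x^n))\ge h$ with probability at least $1/8-\xi$.

In experiment ($+$), the number $M$ of sources has mean at most $2m/\lambda_0=8mk/\rho$. Let
\[
N_0=\lceil8mk/(\rho\xi)\rceil=O(n\log n/\eta).
\]
By Markov's inequality and the coupling, the event
\[
E=\{1\le M\le N_0\ \text{ and }\ H(\Phi(x^n))\ge h\}
\]
has probability at least $1/8-4\xi=1/16$. Take the labels to be the first $M$ terms of an i.i.d.\ sequence $y_1,y_2,\dots$ from $q$, and let $y=(y_1,\dots,y_{N_0})$. With probability at least $1/32$ over $y$, we have $\Pr[E\mid y]\ge1/32$. For such $y$, define
\[
p=\E[\Phi(x^n)\mid E,\,y].
\]
By concavity, $H(p)\ge h$. Let $\T\in\cC$ contain the entries of $y$. Whenever $1\le M\le N_0$, the demonstrator $q_+$ is faithful for $\T$. Hence $\E[\hall(\Phi(x^n),\T)1_E\mid y]\le\epsilon$, which gives $\hall(p,\T)\le32\epsilon$.

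Finally, split $N=48N_0$ draws into $48$ blocks. With probability at least $1-(31/32)^{48}\ge3/4$, some block certifies such a model, and then so does the whole sample.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:entropy}]
Apply Lemma~\ref{lem:transfer} with $\epsilon=t^3/(2048L)$ and $\eta=t/(4L)$, so that $N=O((L/t)\,n\log n)$. Suppose that $\mathsf{CD}_t(\cC)\ge N$, let $U$ witness the dimension, and take $q=\Uni(U)$. Since $w_t$ is monotone, the set $S$ of $N$ draws satisfies $w_t(S)\le(1-t)|U|^{1-\gamma}$ with probability at least $1/2$. So some such $S$ also $32\epsilon$-certifies a model $p$ with
\[
H(p)\ge(1-\eta)(1-\gamma)\log|U|\ge(1-\gamma)\log|U|-t/4 .
\]
Let $\mu$ attain $w_t(S)$, and let $V=\{x:\Pr_{\T\sim\mu}[x\notin\T]<t\}$. Then
\[
t\,p[\X\setminus V]\le\E_{\T\sim\mu}\hall(p,\T)\le32\epsilon,
\]
so $p[\X\setminus V]\le t^2/(64L)$. By (\ref{eq:ent}),
\[
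H(p)\le(1-\gamma)\log|U|-t+t/4+t^2/64<(1-\gamma)\log|U|-t/4 .
\]
This is a contradiction. Hence $\mathsf{CD}_t(\cC)<N$.
\end{proof}

\end{document}
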